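# BRIM: The Exact Limit of Boosting the Inlier-Memorization Effect without Labels

Claude

*Autonomous unpublished manuscript*

## Abstract

Unsupervised outlier detection (UOD) asks for the outliers in a dataset that carries no labels. Several recent methods rely on the *inlier-memorization (IM) effect*: an under-fitted model gives outliers a larger average loss than inliers, provided that outliers are rare in its training data. In this study, we ask how far this effect can be amplified by reweighting the data and fitting again. Suppose that every fit at outlier ratio $q$ yields an average loss gap of at least $\Gamma(q)$, with no guarantee where $\Gamma(q)=0$. For data whose outlier ratio $\alpha$ lies in the range where the effect is present, we prove that the best attainable worst-case AUC is

$$1-\frac{\alpha}{2(1-\alpha)}\ \inf_{q:\,\Gamma(q)>0}\frac{(1-\Gamma(q))(1-q)}{q}.$$

Our procedure, *Branching and Reweighting for Inlier Memorization (BRIM)*, approaches this value with a number of fits independent of the sample size $n$. No procedure with $o(n/\log n)$ fits does better. BRIM amplifies a small gap $\gamma$ in $O(\gamma^{-3})$ fits, although it is never told which fits were covered by the guarantee. In contrast, loss truncation can remain at the AUC of a single fit forever.

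## 1. Introduction

**Outlier detection:** In UOD, a model must learn what is normal from data that already contain the abnormal samples. Kim et al. (2024) observed that deep generative models (DGMs) fit inliers earlier than outliers, so the per-sample loss of an under-fitted DGM is a useful outlier score. Cho et al. (2024) found that this IM effect becomes clearer when the training data contain fewer outliers. Their method, ALTBI, therefore removes high-loss samples from each update. The intended result is a feedback loop, in which better scores give cleaner data and cleaner data give better scores.

**Boosting of IM effect:** This loop treats the IM effect as a weak learner. We ask the corresponding question: *can a weak IM effect be boosted without labels, and up to what accuracy?*

Two features separate this question from ordinary boosting. We cannot see which samples a fit gets wrong. Moreover, the weak learner may fail when a reweighting contains too many outliers, and we cannot see when that happens either.

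We answer the question exactly. For example, suppose that 5% of the data are outliers, and that fitting gives a loss gap of 0.1 whenever the outlier ratio is at most 30%. A single fit guarantees an AUC of 0.55. Loss truncation guarantees no more, however long it runs. The optimal guarantee is about 0.945.

Section 2 reviews related work. Section 3 describes BRIM, Section 4 states the results, and Section 5 concludes. All proofs are in Appendix A. Our contributions are:

- We determine the minimax AUC for an arbitrary non-increasing relation between the outlier ratio and the loss gap.
- We show that polynomially many fits suffice for boosting, where the usual filtering argument gives a bound exponential in the inverse gap.
- We prove that boosting requires training on small parts of the data, and sometimes preferring high-loss samples to low-loss ones.

## 2. Related works

We first review studies of the IM effect. ODIM (Kim et al., 2024) scores samples with under-fitted DGMs, and ALTBI (Cho et al., 2024) adds loss truncation and growing mini-batches. IMBoost (Kang et al., 2026) enlarges the loss gap by querying labels. Kim and Kim (2026) prove that the effect occurs for an autoencoder on clustered data. Outside this line, BAE (Sarvari et al., 2019), SRR (Yoon et al., 2021) and UADB (Ye et al., 2023) improve detectors using their own scores. To our knowledge, no earlier work determines what such methods can achieve from a gap in average loss.

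Supervised boosting begins with Schapire (1990). The closest results use branching programs, which call the weak learner on groups of samples with similar current scores (Mansour and McAllester, 2002; Long and Servedio, 2005). Long and Servedio (2007) boost a weak ranker to AUC near one in this way. These methods have access to labels, possibly noisy, and need the weak guarantee to hold in the groups they create. Bressan et al. (2026) show that, with labels, any guarantee on false positives and false negatives is either fully boostable or trivial. In our setting there is instead a continuum of limits.

Filters in robust statistics also remove outliers without labels (Diakonikolas et al., 2016; Dong et al., 2019). They preserve most inliers when the outliers carry a large share of the *total* score. A small gap in *average* score does not provide this.

## 3. Detailed description of BRIM

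### 3.1 Preliminaries

**Notations and definitions.** We identify the samples with $[n]$. The unknown vector $y\in\{0,1\}^n$ marks $k=\lfloor\alpha n\rfloor$ outliers. For a distribution $w$ and a function $g$, we write $w(g)=\sum_x w(x)g(x)$. The uniform distributions on $[n]$ and on $S\subset[n]$ are $P$ and $P_S$. We use the inner product $\langle g,g'\rangle=P(gg')$ and its norm.

A *fit* gives a distribution $w$ to a trainer, which returns per-sample losses $l\in[0,1]^n$. The trainer may depend on all earlier fits. The outlier ratio of the fit is $r=w(y)$. For $0<r<1$, its outlier and inlier risks are $L_o=w(yl)/r$ and $L_i=w((1-y)l)/(1-r)$, and

$$w\big(y\,(l-w(l))\big)=r(1-r)(L_o-L_i).\tag{1}$$

A *procedure* accesses the data only through fits and outputs a score for each sample. It may be adaptive and randomized. Its AUC is the fraction of outlier–inlier pairs in which the outlier scores higher, with ties counted as one half.

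**Brief review of ALTBI.** At each update, ALTBI draws a mini-batch and retains the fraction $\rho$ with the smallest losses, where $\rho=0.92$ in practice. Its score is an average of losses over several updates. We model an update as a fit on the law of a retained sample. This law is non-increasing in the current loss and gives each sample weight at most $1/(\rho n)$.

### 3.2 Relationship between boosting and outlier ratio

Fix $p,\gamma\in(0,1]$. For a fit $(w,l)$ and a vector $f$, define

$$D(f)=w\big(f\,(l-w(l)-\gamma)\big).$$

BRIM uses only the following condition, with a small tolerance $\zeta\ge0$:

$$w(y)\le p\quad\Longrightarrow\quad D(y)\ge-\zeta.\tag{2}$$

For $\zeta=0$, it says that the outliers exceed the mean loss by $\gamma$ on average whenever their ratio is at most $p$.

The natural first attempt is a filter. With $\zeta=0$, the update $w\leftarrow w\cdot(1-l+w(l))$ multiplies $w(y)$ by at most $1-\gamma$ and at most doubles each weight. After $t=\lceil\gamma^{-1}\log(1/\varepsilon)\rceil$ fits, the outlier ratio is at most $\varepsilon$. However, this certifies only a $2^{-t}$ fraction of the data as clean. Removing that fraction and repeating gives a bound exponential in $1/\gamma$.

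A second attempt is to train on narrow groups of samples with similar scores. Narrow groups are in fact unavoidable (Proposition 4.4). But a narrow group may consist mostly of outliers, and then its losses may be arbitrarily misleading. Each fit therefore tells us only that *either $w(y)>p$ or $D(y)\ge-\zeta$*. BRIM is designed to make progress without knowing which.

### 3.3 Proposed method

Let $0<\varepsilon\le\alpha$ and $\alpha+4\varepsilon<p$. Our aim is to flag a fraction $\delta=\alpha/(p-4\varepsilon)$ of the data that contains nearly all outliers. We use the constants

$$N_1=\Big\lceil\frac4\varepsilon\log\Big(1+\frac8{\varepsilon^2}\Big)\Big\rceil,\quad \sigma=\frac{\varepsilon^4}{32},\quad N_2=\Big\lceil\frac2{\gamma\sigma}\Big\rceil,\quad W=\frac{N_2}{\sigma^2},\quad \Delta=\frac{\gamma\sigma}4,\quad \kappa=\frac{\varepsilon\Delta}{16N_1},$$

$$B=\frac{2W}{\kappa}+\frac{W}{\varepsilon^2}\log\frac8\Delta+\frac{1+\log(1/\varepsilon)}{\varepsilon^2},\qquad J=\lceil B/\varepsilon\rceil .$$

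**Branching over explanations.** BRIM keeps a weighted list of candidates for $y$ in the convex set $\mathcal C=\{f\in[0,1]^n:P(f)\le\alpha\}$. Let $\Pi$ be the projection onto $\mathcal C$. For a distribution $\mu$ on the list, $\bar f_\mu$ denotes its mean. After a fit, a candidate receives the penalty

$$s(f)=\begin{cases}-D(f)/2&\text{if }w(f)\le p-\varepsilon\text{ and }D(f)\le-\Delta,\\0&\text{otherwise.}\end{cases}$$

A penalized candidate contradicts (2). It has underestimated either $D(y)$ or $w(y)$, so we replace it by two corrected candidates, one for each explanation. Their combined weight is smaller than its own.

**Choice of training distribution.** We need a $w$ that penalizes part of the list *whatever the trainer returns*. Suppose that some candidates all satisfy $w(f)\le p-\varepsilon$, and that their weighted average is a positive constant on the support of $w$. That average is uncorrelated with every loss vector, so some of these candidates must have $D(f)<0$.

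We find such a $w$ with the following routine. Its inputs are a distribution $\pi$ on a finite set, a concave function $F$, an integer $N\ge1$ and a number $\theta\in(0,1/2]$.

> $\mathrm{Peel}(\pi,F,N,\theta)$: Set $h=\theta/N$ and $\pi_0=\pi$. For $j=0,\dots,N-1$, let $\nu_j$ maximize $F$ over distributions $\nu$ with $h\nu\le\pi_j$, and set $\pi_{j+1}=\pi_j-h\nu_j$. With $G_j=\nabla F(\nu_j)$, return the $\nu_j$ that minimizes $\nu_j(G_j)-\min_{\operatorname{supp}\nu_j}G_j$.

Given the normalized list weights $\mu$ and the set $S=\{x:\bar f_\mu(x)\ge\varepsilon\}$, we peel first the candidates and then the samples:

$$\nu=\mathrm{Peel}(\mu,F_1,N_1,\varepsilon/2),\qquad F_1(\nu)=P_S\big(\log(\bar f_\nu+\varepsilon^2/8)\big),\tag{3}$$

$$w=\mathrm{Peel}(P_R,F_2,N_2,\sigma),\qquad F_2(w)=\mathbb E_{f\sim\nu}\,\psi(w(f)).\tag{4}$$

Here $R=\{x\in S:\bar f_\nu(x)\le p-3\varepsilon\}$. The concave function $\psi$ has $\psi(0)=0$. Its derivative equals $1$ below $p-2\varepsilon$, equals $0$ above $p-\varepsilon$, and is linear in between.

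**Ensemble of flagged sets.** When $S$ is small enough, BRIM records it and increases the weights of candidates that place outliers outside $S$. The output is the average of the recorded sets.

**Remark 3.1.** Splitting weighted copies of a learner after ambiguous feedback is an idea of Auer and Long (1999), and our corrections are perceptron steps (Novikoff, 1962). Training where a current estimate is constant comes from boosting with branching programs. The new step is (3)–(4), which makes the estimate nearly constant while keeping the outlier ratio below $p$ for every candidate that contributes to it.

**Algorithm 1: BRIM$(p,\gamma,\varepsilon)$**

1. Start with the single candidate $f=0$, of weight $1$.
2. Until $J$ sets have been recorded, let $\mu$ be the normalized weights, set $S=\{\bar f_\mu\ge\varepsilon\}$, and perform one of the following rounds.
   - *Flag round*, if $P(S)\le\delta$. Record $S$, and write $e(f)=P(f1_{S^c})$. Replace each weighted candidate $(f,\omega)$ by
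   $$\big(f,\ (1+e(f))\omega\big)\quad\text{and}\quad\big(\Pi(f+\varepsilon1_{S^c}),\ \varepsilon\omega\big).$$
   - *Fit round*, if $P(S)>\delta$. Compute $w$ by (3)–(4), fit on it, and set $a=nw\cdot(l-w(l)-\gamma)$. Replace each $(f,\omega)$ with $s=s(f)>0$ by
   $$\Big(\Pi\big(f+\tfrac{s}{4W}a\big),\ (1-\tfrac s2)\omega\Big)\quad\text{and}\quad\Big(\Pi\big(f+\tfrac{\varepsilon}{W}nw\big),\ \tfrac s4\omega\Big).$$
3. Output the average $\varphi$ of the indicators of the recorded sets. Flag sample $x$ with probability $\varphi(x)$.

## 4. Theoretical analysis

We first formalize an IM effect whose strength depends on the outlier ratio.

**Assumption 4.1 (IM effect).** There is a non-increasing $\Gamma:(0,1)\to[0,1]$ such that every fit with outlier ratio $r\in(0,1)$ and $\Gamma(r)>0$ satisfies $L_o-L_i\ge\Gamma(r)$. Moreover, $\Gamma(\beta)>0$ for some $\beta\in(\alpha,1)$.

Cho et al. (2024) assume a gap for the original inlier and outlier distributions. We require it for the reweighted ones, as is usual in boosting. Without such a requirement the trainer could return the same losses forever. Procedures know $\alpha$ and $\Gamma$. The *worst-case AUC* of a procedure is the infimum of its expected AUC over all $y$ and all trainers satisfying the assumption.

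By (1), Assumption 4.1 implies (2) with $p=\beta$, $\gamma=(1-\beta)\Gamma(\beta)$ and $\zeta=0$. Our first result shows that this suffices for boosting.

**Theorem 4.2.** *Let $p,\gamma\in(0,1]$, $0<\varepsilon\le\alpha$ and $\alpha+4\varepsilon<p$. Suppose that every fit satisfies (2) with $\zeta=\gamma\varepsilon^4/256$. Then BRIM stops after at most $C\gamma^{-3}\varepsilon^{-24}\log^2(1/\varepsilon)$ fits, where $C$ is an absolute constant, and*

$$P(\varphi)\le\frac{\alpha}{p-4\varepsilon},\qquad P\big(y(1-\varphi)\big)\le7\varepsilon .$$

*Every training distribution it uses satisfies $nw\le W=O(\gamma^{-1}\varepsilon^{-12})$.*

Thus an arbitrarily small gap gives nearly full recall at precision nearly $p$. The precision can be improved further by diluting later fits with samples that BRIM has cleared. The next theorem identifies the exact limit. Define

$$K=\inf_{q:\,\Gamma(q)>0}\frac{(1-\Gamma(q))(1-q)}{q},\qquad A^*=1-\frac{\alpha K}{2(1-\alpha)}.$$

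**Theorem 4.3.** *Fix $\alpha$ and $\Gamma$ as in Assumption 4.1.*

*(i) For every $\eta>0$, some procedure has worst-case AUC at least $A^*-\eta$ for all large $n$, with a number of fits bounded independently of $n$. It consists of two runs of BRIM.*

*(ii) Every procedure that makes $o(n/\log n)$ fits has worst-case AUC at most $A^*+o(1)$.*

The constant $K$ is the number of false alarms per outlier that remain at full recall. If $\Gamma$ equals $\gamma_0$ up to ratio $\beta$ and vanishes afterwards, then

$$A^*=1-\frac{1-\gamma_0}{2}\cdot\frac{\alpha/(1-\alpha)}{\beta/(1-\beta)}.$$

For a weak effect, the attainable accuracy is therefore governed by the contamination $\beta$ that the trainer tolerates. The size of the gap mainly determines the cost. For large $n$, one run of BRIM with $p=\beta$ already comes within $\gamma_0/2+O(\varepsilon)$ of $A^*$. So for fixed $\alpha,\beta,\eta$, the value $A^*-\eta$ is reached with $O(\gamma_0^{-3})$ fits as $\gamma_0\to0$.

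Finally, we show that simpler procedures fail. Call a procedure *monotone* if its first fit is uniform and, afterwards, $w(x)\ge w(x')$ whenever $x$ had a smaller loss than $x'$ in every earlier fit.

**Proposition 4.4.** *Suppose that $\Gamma\le\gamma_0\le1$ everywhere.*

*(i) Every monotone procedure has worst-case AUC at most $(1+\gamma_0)/2+o(1)$, whatever its number of fits.*

*(ii) Let $\alpha\le1/2$ and fix $\rho>0$. Every procedure that makes at most $n$ fits, all with $w\le1/(\rho n)$, has worst-case AUC at most $1/2+13\gamma_0/\rho+o(1)$.*

One uniform fit, followed by flagging $x$ with probability $l(x)$, already gives AUC $(1+\Gamma(\alpha))/2$. When $\Gamma(\alpha)=\gamma_0$, part (i) says that no schedule of truncation thresholds improves this guarantee. This covers ALTBI as modeled in Section 3.1, so its empirical gains must use more structure than the average gap. Part (ii) shows that the order $1/\gamma$ of the weight bound in Theorem 4.2 is necessary.

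## 5. Concluding remarks

We determined how far the IM effect can be boosted without labels, and showed that a small gap can be amplified with polynomially many fits. Loss truncation does not attain this limit.

Our results count fits. BRIM's list has size bounded independently of $n$, but it may grow exponentially with the number of rounds, so BRIM is not yet a practical detector. We have not optimized the exponent of $\varepsilon$, run experiments, or verified Assumption 4.1 for a particular DGM. It would be interesting to attain the same limit with total computation polynomial in $1/\gamma$.

## Appendix A. Proof of theoretical results

We begin with three lemmas.

**Lemma A.1.** *Let $F$ be concave and continuously differentiable near the probability simplex, with $\max F-\min F\le V$ on the simplex. Let $\nu=\mathrm{Peel}(\pi,F,N,\theta)$, $G=\nabla F(\nu)$ and $t=\min_{\operatorname{supp}\nu}G$. Then*

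$$\nu\le(N/\theta)\pi,\qquad \nu(G)\le t+V/N,\qquad \pi(G>t)\le\theta.$$

*Proof.* For $j\le N$, the measure $\pi_j$ has mass $1-jh\ge1/2\ge h$. Hence all the maximizers exist, and we can define $\nu_N$ in the same way. The first inequality is immediate.

Let $t_j=\min_{\operatorname{supp}\nu_j}G_j$. If $\pi_{j+1}(z)>0$, then $G_j(z)\le t_j$. Otherwise, moving a little mass of $\nu_j$ to $z$ from a point attaining $t_j$ would be feasible and would increase $F$. Thus $\{G_j>t_j\}$ has zero $\pi_{j+1}$-mass, and its $\pi$-mass is at most $(j+1)h\le\theta$ for $j<N$. This gives the third inequality.

Since $\nu_{j+1}$ is supported where $\pi_{j+1}>0$, concavity gives

$$F(\nu_{j+1})\le F(\nu_j)+\nu_{j+1}(G_j)-\nu_j(G_j)\le F(\nu_j)-\big(\nu_j(G_j)-t_j\big).$$

Summing over $j<N$ shows that the smallest of the differences $\nu_j(G_j)-t_j$ is at most $V/N$. $\square$

**Lemma A.2.** *In a fit round, $R$ is nonempty and $nw\le W$. For every $l\in[0,1]^n$, we have $\mathbb E_{f\sim\mu}\,s(f)\ge4\kappa$.*

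*Proof.* **(i) Peeling the candidates.** Put $\xi=\varepsilon^2/8$ and apply Lemma A.1 to (3), with $V=\log(1+1/\xi)$. We obtain $\nu\le(2N_1/\varepsilon)\mu$, and the gradient is

$$G(f)=P_S\Big(\frac{f}{\bar f_\nu+\xi}\Big).$$

With $H=P_S(1/(\bar f_\nu+\xi))$, we have $0\le t\le\nu(G)=1-\xi H\le1$.

Since $\bar f_\mu\ge\varepsilon$ on $S$ and $\mu(G>t)\le\varepsilon/2$, every $x\in S$ satisfies $\mathbb E_\mu[f(x)1\{G(f)\le t\}]\ge\varepsilon/2$. Therefore

$$\varepsilon H/2\le\mathbb E_\mu\big[G\,1\{G\le t\}\big]\le1 .$$

It follows that $\xi H\le\varepsilon/4$ and $t\ge1-\xi H-V/N_1\ge1-\varepsilon/2$.

Let $f\in\operatorname{supp}\nu$. Because $P(S)>\delta$, we have $P_S(f)\le\alpha/\delta=p-4\varepsilon$. Splitting $G(f)$ over $R$ and $S\setminus R$ gives

$$1-\frac\varepsilon2\le G(f)\le\frac{P_S(f1_R)}{\xi}+\frac{p-4\varepsilon}{p-3\varepsilon}\le\frac{P_S(f1_R)}\xi+1-\varepsilon .$$

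Hence $P_S(f1_R)\ge\varepsilon^3/16$. Using $\delta\ge\alpha\ge\varepsilon$, we conclude that

$$P(R)\ge\sigma,\qquad P_R(f)\ge\varepsilon^3/16\quad\text{for all }f\in\operatorname{supp}\nu.\tag{5}$$

**(ii) Peeling the samples.** Apply Lemma A.1 to (4), with $V=1$, and now let $G$ and $t$ refer to this application. By (5), $nw\le N_2/(\sigma P(R))\le W$. The gradient is

$$G(x)=\sum_f m(f)f(x)\in[0,1],\qquad\text{where } m(f)=\nu(f)\,\psi'(w(f)).$$

The measure $m$ satisfies $m\le\nu$ and is supported on candidates with $w(f)\le p-\varepsilon$.

Since $w$ is supported on $R$, we have $\mathbb E_\nu w(f)\le p-3\varepsilon$. By Markov's inequality,

$$\sum_f m(f)\ge\nu\big(w(f)\le p-2\varepsilon\big)\ge1-\frac{p-3\varepsilon}{p-2\varepsilon}\ge\varepsilon .$$

Together with (5), this gives $P_R(G)\ge2\sigma$. Lemma A.1 gives $P_R(G)\le t+\sigma$, so $t\ge\sigma$.

**(iii) Effect of a fit.** Let $l$ be arbitrary. We use $w(l-w(l))=0$, the inequality $G\ge t$ on $\operatorname{supp}w$, and $w(G-t)\le1/N_2$. These give

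$$\sum_f m(f)D(f)=w\big((G-t)(l-w(l))\big)-\gamma\,w(G)\le\frac1{N_2}-\gamma\sigma\le-2\Delta .$$

On the support of $m$ we have $-D(f)\le\Delta+2s(f)$. As $m$ has mass at most one, $\sum_f m(f)s(f)\ge\Delta/2$. Finally, $m\le(2N_1/\varepsilon)\mu$ yields $\mathbb E_\mu s\ge\varepsilon\Delta/(4N_1)=4\kappa$. $\square$

**Lemma A.3.** *If $\langle y-f,g\rangle\ge u\ge0$ and $\|g\|^2\le V$ with $V>0$, then*

$$\|y-\Pi(f+ug/V)\|^2\le\|y-f\|^2-u^2/V.$$

*Proof.* Since $y\in\mathcal C$, projection does not increase the distance to $y$. Expanding $\|y-f-ug/V\|^2$ gives the claim. $\square$

### A.1 Proof of Theorem 4.2

Consider any moment after $T$ fit rounds and $j\le J$ flag rounds. Let $E$ be the sum of $e(y)$ over those flag rounds.

**(i) Upper bound on the total weight.** A fit round multiplies the total weight by $1-\mathbb E_\mu s/4\le1-\kappa$, by Lemma A.2. A flag round multiplies it by $1+e(\bar f_\mu)+\varepsilon\le1+2\varepsilon$, since $\bar f_\mu<\varepsilon$ outside $S$. The logarithm of the total weight is therefore at most

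$$-\kappa T+2\varepsilon j.\tag{6}$$

**(ii) Lower bound on one weight.** In a fit round, $D(f)=\langle f,a\rangle$ and $w(f)=\langle f,nw\rangle$, with $\|a\|^2\le4W$ and $\|nw\|^2\le W$. A nonzero penalty lies in $[\Delta/2,1]$, and $\zeta=\Delta/2$.

We follow one line of descendants of the initial candidate. When the current member $f$ is split, we choose its successor as follows.

- **(a)** In a fit round with $w(y)\le p$, condition (2) gives $\langle y-f,a\rangle\ge2s-\Delta/2\ge s$. We take the first child.
- **(b)** In a fit round with $w(y)>p$, we have $\langle y-f,nw\rangle\ge\varepsilon$. We take the second child.
- **(c)** In a flag round with $e(y)\ge e(f)+\varepsilon$, we take the second child.
- **(d)** In any other flag round, we take the first child.

By Lemma A.3, $\|y-f\|^2$ decreases by at least $s^2/(4W)$, $\varepsilon^2/W$ and $\varepsilon^2$ in cases (a), (b) and (c), respectively. It is unchanged in case (d) and starts at no more than one. Thus $\sum s^2\le4W$ over steps (a). There are at most $W/\varepsilon^2$ steps (b) and at most $1/\varepsilon^2$ steps (c).

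The changes in the logarithm of the weight along this line satisfy:

- **(a)** $\log(1-s/2)\ge-s\ge-\kappa/2-s^2/(2\kappa)$;
- **(b)** $\log(s/4)\ge-\log(8/\Delta)$;
- **(c)** $\log\varepsilon\ge(e(y)-\varepsilon)/2-(1+\log(1/\varepsilon))$;
- **(d)** $\log(1+e(f))\ge e(f)/2\ge(e(y)-\varepsilon)/2$.

Summing these, the logarithm of its weight is at least

$$-\kappa T/2+(E-\varepsilon j)/2-B.\tag{7}$$

**(iii) Comparison.** One weight cannot exceed the total, so (6) and (7) give

$$\kappa T+E\le5\varepsilon j+2B\le7\varepsilon J .$$

This bounds $T$ at every moment, so the algorithm stops. At that point $P(y(1-\varphi))=E/J\le7\varepsilon$. Also $P(\varphi)\le\delta$, because every recorded set has $P(S)\le\delta$.

Finally, $W=O(\gamma^{-1}\varepsilon^{-12})$, $1/\kappa=O(\gamma^{-1}\varepsilon^{-6}\log(1/\varepsilon))$ and $B=O(W/\kappa)$. Hence $T=O(W/\kappa^2)$, which is the stated bound. $\square$

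### A.2 Proof of Theorem 4.3

For $\Gamma(q)>0$, put $u_0(q)=1-(1-q)\Gamma(q)\in[q,1)$. Then

$$p^*:=\sup_{q:\,\Gamma(q)>0}\frac{q}{u_0(q)}=\frac1{1+K}\ge\beta>\alpha.\tag{8}$$

**(i) Attainability.** Fix $p\in(\alpha,p^*)$. Choose $q$ and $u\in(u_0(q),1)$ with $up<q$. Set $\gamma=u-u_0(q)$, and fix a small $\varepsilon$ admissible in Theorem 4.2.

First run BRIM$(\beta,(1-\beta)\Gamma(\beta),\varepsilon_1)$, obtaining $\varphi_1$. Let $v$ be the distribution proportional to $1-\varphi_1$. By Theorem 4.2,

$$v(y)\le\tau:=\frac{7\varepsilon_1}{1-\alpha/(\beta-4\varepsilon_1)}.$$

We choose $\varepsilon_1$, independently of $n$, so small that $\tau\le q-up$ and $\tau/u\le\gamma\varepsilon^4/256$.

Next run BRIM$(p,\gamma,\varepsilon)$. When it requests $w$, fit on $w'=uw+(1-u)v$ and pass it the resulting losses. Suppose that $r=w(y)\le p$. Then $r'=w'(y)$ lies in $[ur,q]$, so (1) and Assumption 4.1 give

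$$u\,w(yl)+\tau\ \ge\ w'(yl)\ \ge\ r'\big(w'(l)+(1-q)\Gamma(q)\big)\ \ge\ ur\big(u\,w(l)+1-u_0(q)\big).$$

Since $u\,w(l)\ge w(l)-(1-u)$, we obtain $w(yl)\ge r(w(l)+\gamma)-\tau/u$. Thus (2) holds with the required tolerance, and Theorem 4.2 applies to the second run.

For a binary score, the AUC equals one minus the average of the false negative and false positive rates. Since $P((1-y)\varphi)=P(\varphi)-k/n+P(y(1-\varphi))$, the expected AUC of the flags is at least

$$1-\frac{7\varepsilon}{2k/n}-\frac{\alpha/(p-4\varepsilon)-k/n+7\varepsilon}{2(1-k/n)}.$$

By (8), this tends to $A^*$ as $n\to\infty$, then $\varepsilon\to0$, then $p\to p^*$.

**(ii) Impossibility.** We use two conventions here and in Section A.3.

First, we draw independent labels with expected sum $k$ and then condition on their sum being $k$. A sum of independent Bernoulli variables with integer mean has that integer as a mode (Darroch, 1964). The conditioning event therefore has probability at least $1/(n+1)$, and events of probability $o(1/n)$ have conditional probability $o(1)$.

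Second, if the trainer we describe is about to violate Assumption 4.1, it returns $l=y$ from then on. The modified trainer always satisfies the assumption, and the expected AUC changes by at most the probability of a violation. A bound on the average over $y$ then bounds the worst case.

There is nothing to prove if $K=0$. Otherwise, fix $K'\in(0,K)$ and a set $U$ of size $\lfloor(1+K')k\rfloor$, which is at most $n$ by (8). Samples outside $U$ are inliers. Labels in $U$ are independent Bernoulli variables with mean $\pi=k/|U|$, and $\pi\to1/(1+K')>p^*$.

Let $T=o(n/\log n)$ be the number of fits, and let $M=\lceil C'\log n\rceil$ for a large constant $C'$. Given $w$, the trainer *exposes* the $M$ heaviest samples of $U$ that have not yet been exposed. It returns loss $0$ outside $U$ and on exposed inliers, and loss $1$ elsewhere.

Every outlier has loss one. If $r=w(y)\in(0,1)$ satisfies $r\ge p^*w(l)$ and $\Gamma(r)>0$, then (8) gives

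$$L_o-L_i=\frac{1-w(l)}{1-r}\ge\frac{1-r/p^*}{1-r}\ge\Gamma(r).$$

So a violation requires $w(y)<p^*w(l)$.

To bound its probability, condition on the history before a fit, including the exposed labels. The remaining labels in $U$ are still independent. After the new exposures, use the following notation:

- $\omega$ is the smallest newly exposed weight;
- $c$ is the total weight of the exposed outliers;
- $b$ is the total weight of the unexposed samples in $U$, and $Z$ is the weight of the outliers among them.

Then $w(l)=c+b$ and $w(y)=c+Z$. If $b=0$, there is no violation. Otherwise, Hoeffding's inequality gives $c\ge\pi M\omega/2$ except with probability $e^{-\pi^2M/2}$. In that case, a violation requires

$$\pi b-Z>d:=(\pi-p^*)b+(1-p^*)\pi M\omega/2 .$$

We have $d^2\ge2(\pi-p^*)(1-p^*)\pi M\omega b$, and the squared unexposed weights sum to at most $\omega b$. By Hoeffding's inequality again, the displayed event has probability at most $\exp(-4(\pi-p^*)(1-p^*)\pi M)$. For large $C'$, the probability of any violation is therefore $o(1/n)$.

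After conditioning on the sum, the outliers form a uniform $k$-subset of $U$. Consider the unmodified trainer. Given the exposed labels and the procedure's randomness, the scores are fixed and the unexposed labels in $U$ are exchangeable. Outlier–inlier pairs among these samples thus contribute one half on average. There are at least

$$(k-MT)(|U|-k-MT)=(K'+o(1))k^2$$

such pairs, out of $k(n-k)$ in total. The expected AUC is at most $1-\alpha K'/(2(1-\alpha))+o(1)$. Letting $K'\to K$ completes the proof. $\square$

### A.3 Proof of Proposition 4.4

**(i) Monotone procedures.** Fix a set $Q$ of $\lceil\gamma_0(n-k)\rceil$ inliers, and choose the $k$ outliers uniformly outside it. The trainer always returns $l=1-1_Q$.

A monotone procedure gives every sample of $Q$ at least the weight of every sample outside $Q$. Hence

$$L_o-L_i=\frac{w(Q)}{1-r}\ge\frac{|Q|}{n-k}\ge\gamma_0,$$

so no fit violates the assumption. The scores are independent of $y$, so pairs whose inlier lies outside $Q$ contribute one half on average. The expected AUC is at most $\frac12+\frac{|Q|}{2(n-k)}=\frac{1+\gamma_0}2+o(1)$.

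**(ii) Bounded weights.** Put $\lambda=13\gamma_0/\rho$. We may assume $\lambda\le1/2$. Draw independent labels with means

$$\pi(x)=\frac kn\Big(1+\lambda\,\frac{2x-n-1}{n}\Big),$$

which sum to $k$. The trainer returns $l(x)=\sum_{x'<x}w(x')+w(x)/2$. The whole interaction is then independent of $y$.

Under $w$, the loss has mean $1/2$ and variance $(1-\sum_xw(x)^3)/12=1/12-o(1)$. For $x>x'$, we have $0\le l(x)-l(x')\le(x-x')/(\rho n)$, and so

$$\pi(x)-\pi(x')\ge2(k/n)\lambda\rho\,\big(l(x)-l(x')\big).$$

Writing the covariance as an average over pairs gives $w(\pi\cdot(l-1/2))\ge\alpha\lambda\rho/6-o(1)$. Also $w(\pi)\le2\alpha$.

Since $\sum_xw(x)^2\le1/(\rho n)$, Hoeffding's inequality shows that $w(y)$ and $w(y(l-1/2))$ are within $n^{-1/4}$ of their means in all fits, except with probability $4ne^{-2\rho\sqrt n}$. By (1), every gap is then at least $\lambda\rho/12-o(1)$, which exceeds $\gamma_0$ for large $n$.

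Let $c_x$ be the midrank of the final score of $x$, minus $(n+1)/2$. When $\sum_xy(x)=k$,

$$\mathrm{AUC}=\frac12+\frac{\sum_xy(x)c_x}{k(n-k)}.$$

Because $\sum_xc_x=0$ and $|c_x|\le n/2$, the numerator has mean at most $\lambda kn/2$ under the independent labels. It exceeds its mean by $n^{7/4}$ with probability at most $e^{-8\sqrt n}$. The two conventions of Section A.2 now give an expected AUC of at most

$$\frac12+\frac{\lambda}{2(1-\alpha)}+o(1)\le\frac12+\lambda+o(1).\qquad\square$$
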